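# The Number of Constraints Needed to Replace Hessian Modification by the Lagrange Multiplier in the SQP Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the multiplier in the Hessian of the Lagrangian can do the work of an arbitrary Hessian modification in successive quadratic programming (SQP). It should produce the same step, with a reduced Hessian that is positive definite and comparably conditioned. For $m$ equality constraints and $d$ degrees of freedom, the threshold is $m=2d$ to leading order.

If $m<2d-6\log_2 d$, then at every regular feasible point some descent step for some linear objective is produced by no multiplier. Conversely, for each $\epsilon>0$ and all large $d$, we construct $(2+\epsilon)d$ quadratic constraints for which a multiplier reproduces the step of every positive definite modification of the reduced Hessian. This holds for every objective, throughout a prescribed bounded region. The resulting reduced Hessian dominates the modified one, and the size of the correction grows by at most a factor that depends on $\epsilon$ but not on $d$. If positive definiteness must be certified by Tarazaga's test, order $d^2$ constraints are necessary.

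The main estimate also gives recovery of all real or complex signals by convex programming from $(2+\epsilon)d$ or $(4+\epsilon)d$ designed quadratic measurements, with stability independent of the dimension.

**Keywords:** Successive quadratic programming, Lagrange multiplier estimate, reduced Hessian, condition number, phase retrieval.

**Abbreviated Title:** Multiplier in place of modification.

**AMS(MOS) subject classifications:** 65K, 90C, 15B

## 1 Introduction

Far from a solution, the reduced Hessian in the SQP-Newton method may be indefinite or badly conditioned. The usual remedy is to modify it. Cores and Tapia [4] proposed instead to keep the exact Hessian of the Lagrangian and to choose the multiplier in it. They measure conditioning with the function of Byrd and Nocedal [1] and certify positive definiteness with a test of Tarazaga [13]. When their multiplier fails the test, they return to a modification.

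It is natural to ask when this last resort is unnecessary. Good conditioning alone can be cheap. If one constraint has the identity as its Hessian, a large multiplier brings the condition number close to one. At a feasible point, however, the step is then essentially a short steepest descent step. We therefore ask for the step as well. *How many constraints are needed for the multiplier to reproduce the step of every Hessian modification, with a positive definite reduced Hessian of comparable condition?*

With $d$ degrees of freedom, reproducing every modified matrix takes $d(d+1)/2$ constraints, and reproducing every step takes at least $d$. We show that the answer is $2d$ to leading order. The lower bound holds for all constraints. The upper bound is attained, for large $d$, by a structured random family of quadratic constraints.

The closest work in optimization concerns positive definite solutions of the secant equation with a given sparsity pattern; see Toint [14] and Fletcher [6]. Those existence results need assumptions on the step. By duality, our question is also related to phase retrieval. Candès and Li [2] obtained stability independent of the dimension from $c_0d$ measurements, with $c_0$ a sufficiently large constant. For complex signals, Kech [9], building on Chen et al. [3], obtained recovery from $5d-6$ measurements, but with no bound on the stability constant. Topological arguments show that about $2d$ real or $4d$ complex measurements are needed for uniqueness alone [16, 7]. Our main contribution is that dimension-free bounds are available at any rate above these thresholds. To our knowledge this was not known in either setting.

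Section 2 states our goals. In Section 3 we introduce a constant that measures how well the multiplier meets them, and we find its dual form. Section 4 treats problems with too few constraints and determines the cost of Tarazaga's test. Section 5 contains the main estimate. In Section 6 we turn it into a choice of multiplier that retains q-quadratic convergence. Section 7 gives the consequence for phase retrieval. Our constants are very large, so the results identify a threshold rather than a practical method. We report no numerical experiments.

## 2 Preliminaries

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Let $\ell(x,\lambda)=f(x)+h(x)^T\lambda$ and $d=n-m\ge2$. A point $x$ is *regular* if $\nabla h(x)$ has full rank.

At a regular point, let the columns of $B$ be an orthonormal basis of the null space of $\nabla h(x)^T$, and let $U(x)$ be a multiplier estimate. The reduced Hessian for the multiplier $U(x)+\mu$ is

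$$H(\mu)=A+\sum_{l=1}^m\mu_lD_l,\qquad A=B^T\nabla_x^2\ell(x,U(x))B,\qquad D_l=B^T\nabla^2h_l(x)B. \tag{2}$$

In [4], $\mu=Ch(x)$ with $C$ diagonal. This is no restriction when $h(x)$ has no zero component, and we regard $\mu$ as free. We write $L(x)=\operatorname{span}\{D_1,\dots,D_m\}$.

At a feasible point the SQP step is $Bs$, where

$$H(\mu)s=-g,\qquad g=B^T\nabla f(x). \tag{3}$$

A *modification* replaces $A$ by a symmetric positive definite matrix $M$ and takes $s=-M^{-1}g$. Every $s$ with $g^Ts<0$ arises in this way. Indeed, if $s^Ty>0$, then the BFGS matrix $I-ss^T/s^Ts+yy^T/s^Ty$ is positive definite and maps $s$ to $y$.

Given $M$, we look for $\mu$ such that:

- (G1) $H(\mu)$ is positive definite and gives the same step as $M$.
- (G2) $H(\mu)$ is not much worse conditioned than $M$.
- (G3) $\mu=0$ when $M=A$, so that local convergence is unaffected.

We write $\mathbb S^d$ for the symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace norm is $\|\cdot\|_1$. The closed set of matrices in $\mathbb S^d$ with at most one negative eigenvalue is $\mathcal C$.

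## 3 A Measure of What the Multiplier Can Do

**Definition** *The matching constant $K(L)$ of a subspace $L\subseteq\mathbb S^d$ is the least $K$ such that, for every $F\in\mathbb S^d$ and $s\in\mathbb R^d$, some $D\in L$ satisfies*

$$Ds=Fs,\qquad D\succeq F,\qquad \|D\|\le K\|F\|. \tag{4}$$

*If there is no such $K$, then $K(L)=\infty$.*

The number $K(L(x))$ does not depend on the choice of $B$ or on the objective. Suppose that it is at most $K$, and take $F=M-A$. We obtain $\mu$ with

$$H(\mu)s=Ms,\qquad H(\mu)\succeq M,\qquad \|H(\mu)-A\|\le K\|M-A\|. \tag{5}$$

Consequently

$$\operatorname{Cond}(H(\mu))\le\frac{\|A\|+K\|M-A\|}{\sigma_{\min}(M)}. \tag{6}$$

The right-hand side is at most $(2K+1)\operatorname{Cond}(M)$ when $\|A\|\le\|M\|$. Thus a bound on $K$ delivers (G1)–(G3). By (5), it also bounds the Byrd–Nocedal measure $(\operatorname{tr}H-\ln\det H)/d$ in terms of $K$, $\|A\|$, $\|M\|$ and $\|M^{-1}\|$.

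The next result is a quantitative form of the duality behind the certificates used in [2].

**Theorem 3.1** *We have $K(L)=1/\gamma(L)$, where*

$$\gamma(L)=\min_{X\in\mathcal C,\ \|X\|_1=1}\ \ \max_{D\in L,\ \|D\|\le1}\langle D,X\rangle .$$

**Proof.** Suppose that $\gamma=\gamma(L)>0$, and fix $F$ and $s$. Consider the closed convex cone $\mathcal P=\{P\succeq0:Ps=0\}$ and the compact convex set

$$\mathcal Q=\{D-F: D\in L,\ \|D\|\le\|F\|/\gamma\}.$$

If they are disjoint, some $X$ satisfies $\langle X,Q\rangle<0\le\langle X,P\rangle$ for all $Q\in\mathcal Q$ and $P\in\mathcal P$. Then $X$ is positive semidefinite on $s^\perp$, so $X\in\mathcal C$. It follows that

$$\max_{Q\in\mathcal Q}\langle X,Q\rangle\ge\|F\|\,\|X\|_1-\langle X,F\rangle\ge0,$$

a contradiction. Hence $K(L)\le1/\gamma$.

Now suppose that $K(L)<\infty$ and $X\in\mathcal C$. Let $s$ be an eigenvector for the least eigenvalue of $X$. Choose $F$ with $\|F\|=1$ and $\langle F,X\rangle=\|X\|_1$, and take $D$ from (4). Since $D-F\in\mathcal P$ and $X$ is positive semidefinite on $s^\perp$, we have $\langle D,X\rangle\ge\|X\|_1$. Hence $\gamma(L)\ge1/K(L)$. $\square$

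The inequality $D\succeq F$ in (4) may look like an extra demand. The next result shows that it does not affect whether $K(L)$ is finite. Its condition (iii) is the uniqueness condition of [3] and [9].

**Theorem 3.2** *The following are equivalent.*

- *(i) $K(L)<\infty$.*
- *(ii) Whenever $s^Ty>0$, some positive definite $D\in L$ satisfies $Ds=y$.*
- *(iii) $L^\perp\cap\mathcal C=\{0\}$.*

**Proof.** By compactness, (iii) gives $\gamma(L)>0$, and hence (i). To obtain (ii) from (i), take a positive definite $F$ with $Fs=y$.

Assume (ii), and let $X\in\mathcal C$ be nonzero. Write $X=P-vv^T$ with $P\succeq0$ and $Pv=0$. If $P=0$, then $\langle D,X\rangle<0$ for any positive definite $D\in L$. Otherwise choose a nonzero $u\perp v$ with $P\succeq uu^T$, and a positive definite $D\in L$ with $D(u+v)=u$. Then

$$\langle D,X\rangle\ge(u-v)^TD(u+v)=\|u\|^2>0 .$$

In both cases $X\notin L^\perp$. $\square$

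## 4 The Case of Few Constraints

The argument for the first bound is classical. It goes back to Hopf [8] and was used for phase retrieval by Wang and Xu [16]. We need the following theorem of Davis [5]. If $p\ge1$ has $\alpha(p)$ ones in its binary expansion, then the real projective space of dimension $2(p+\alpha(p)-1)$ has no immersion in $\mathbb R^{4p-2\alpha(p)}$.

**Theorem 4.1** *Let $m<2d-6\log_2d$, and let $x$ be a regular feasible point. There are a linear objective and a vector $s$ with $g^Ts<0$ such that (3) holds for no $\mu$. In particular, $K(L(x))=\infty$.*

**Proof.** Put $L=L(x)$. Suppose first that $Ls=\mathbb R^d$ for every $s\ne0$. Then the symmetric bilinear map $\beta(s,u)=(s^TD_lu)_{l=1}^m$ is nonzero whenever $s$ and $u$ are nonzero.

The map $s\mapsto\beta(s,s)/\|\beta(s,s)\|$ is then an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^m$. Indeed, its derivative in a direction $u\perp s$ vanishes only if $\beta(s,u-ts)=0$ for some $t$, and this forces $u=0$.

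Let $k=\lfloor\log_2d\rfloor$ and $p=\lceil d/2\rceil-k$. The hypothesis implies $d>3k$, so $p\ge1$. Since $p<d$, we have $\alpha(p)\le k$, and so $2(p+\alpha(p)-1)\le d-1$. Davis's theorem gives $m>4p-2\alpha(p)\ge2d-6k$, a contradiction.

Hence $Ls$ is a proper subspace for some $s\neq0$. Choose $y\notin Ls$ with $s^Ty>0$, and take the linear objective with gradient $-By$. Then $g=-y$, and $H(\mu)\in L$ for all $\mu$. So (3) has no solution $\mu$. $\square$

The multipliers accepted in [4] place the reduced Hessian in Tarazaga's cone

$$\mathcal T=\{H\in\mathbb S^d:\operatorname{tr}H>\sqrt{d-1}\,\|H\|_F\},$$

whose members are positive definite [13]. Since $\min_t\|tH-I\|_F^2=d-(\operatorname{tr}H)^2/\|H\|_F^2$, a matrix lies in $\mathcal T$ exactly when some positive multiple of it is at Frobenius distance less than one from $I$.

The cone itself excludes no descent direction. If $s,u$ are orthonormal and $0<\theta<\pi/2$, then

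$$I+(\rho\cos\theta-1)ss^T+\rho\sin\theta\,(su^T+us^T)$$

lies in $\mathcal T$ for small $\rho>0$ and turns $s$ through the angle $\theta$. Reaching these directions with the multiplier, however, is expensive. The proof uses an averaging argument similar to one in [10].

**Theorem 4.2** *Let $x$ be a regular feasible point and $0<\theta<\pi/2$. Suppose that, for every linear objective with $g\neq0$, every direction at angle $\theta$ to $-g$ is the direction of a solution of (3) with $H(\mu)\in\mathcal T$. Then*

$$m>\tfrac12(d-1)(d+2)\sin^2\theta .$$

**Proof.** Let $s,v$ be any unit vectors with $s^Tv=-\sin\theta$. The unit vector $y=(s+v\sin\theta)/\cos\theta$ is orthogonal to $v$ and makes the angle $\theta$ with $s$. By hypothesis, some $H\in L(x)\cap\mathcal T$ maps $s$ to a multiple of $y$. Scale $H$ so that $E=H-I$ has $\|E\|_F<1$. With $Z=(sv^T+vs^T)/2$, we have $\langle E,Z\rangle=\sin\theta$.

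Write $L(x)+\mathbb RI=\mathbb RI\oplus L_0$, where $L_0$ consists of traceless matrices and has dimension at most $m$. Let $\Pi_0$ be the orthogonal projector onto $L_0$, and let $Z_0$ be the traceless part of $Z$. Since $E\in\mathbb RI\oplus L_0$,

$$\sin^2\theta<\frac{\sin^2\theta}{d}+\|\Pi_0Z_0\|_F^2 .$$

Moreover,

$$\|Z_0\|_F^2=\frac{1+\sin^2\theta}{2}-\frac{\sin^2\theta}{d}\le1-\frac1d .$$

Now average over all simultaneous orthogonal transformations of $s$ and $v$. The traceless symmetric matrices form an irreducible representation of $O(d)$ of dimension $p=(d-1)(d+2)/2$. So the mean of $\|\Pi_0Z_0\|_F^2$ is $\|Z_0\|_F^2\dim(L_0)/p$. It follows that $\sin^2\theta<m/p$. $\square$

## 5 The $m>2d$ Constraint Case

Let $G_1,\dots,G_N$ be $2\times d$ matrices with independent standard normal entries. Let $G$ be the $2N\times d$ matrix obtained by stacking them, and define

$$L_G=\Big\{\sum_{i=1}^NG_i^T(tI+T_i)G_i:\ t\in\mathbb R,\ T_i\in\mathbb S^2,\ \operatorname{tr}T_i=0\Big\}. \tag{7}$$

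Each block contributes two indefinite forms of rank two, and all blocks share one convex form. Thus $\dim L_G\le2N+1$. We will take $N$ only slightly larger than $d$.

We use three standard facts; see [15].

- (F1) A standard Gaussian $p\times q$ matrix with $p\ge q$ has $\sqrt p-\sqrt q\le\mathbb E\sigma_{\min}\le\mathbb E\sigma_{\max}\le\sqrt p+\sqrt q$.
- (F2) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same holds for falling below the mean.
- (F3) A ball or sphere of radius $r$ in $\mathbb R^q$ has a $\delta$-net of at most $(1+2r/\delta)^q$ points.

Put

$$\mathcal N(X)=\frac1N\sum_{i=1}^N\|G_iXG_i^T\|_1 .$$

We must bound $\mathcal N$ from below on $\mathcal C$. This set has dimension of order $d^2$, so a direct net argument fails. The idea is to use a net only for the negative eigenvector $v$ of $X$. If $\mathcal N(X)$ is small, one row of each suitably rotated block confines the positive part of $X$ to a subspace of low dimension. The $N$ lengths $\|G_iv\|$ are then still random, and they must satisfy $N$ conditions, while $v$ has fewer than $d$ parameters. The final comparison of a net with a small ball probability is the one used for smallest singular values in [12].

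**Lemma 5.1** *Let $0<\epsilon\le1$, $N=\lceil(1+\epsilon)d\rceil$ and $\Theta=4000/\epsilon$. There is $d_0(\epsilon)$ such that, for $d\ge d_0(\epsilon)$, the following hold with probability at least $1-4e^{-d/100}$:*

$$\|G\|\le3\sqrt N,\qquad\text{and}\qquad\|X\|_1\le\Theta^{7/\epsilon}\mathcal N(X)\quad\text{for all }X\in\mathcal C .$$

**Proof.** Set

$$\delta=\Theta^{-3/\epsilon},\qquad\eta=\delta^2/290,\qquad\tau=\epsilon/8,\qquad j=\lfloor d^{1/3}\rfloor .$$

Note that $\eta\ge\Theta^{-7/\epsilon}$ and $N\le 2d$. Let $\mathcal E$ be the event that all singular values of $G$ lie in $[\sqrt N/4,\,3\sqrt N]$. By (F1) and (F2), it fails with probability at most $2e^{-N/100}$.

Suppose that $\mathcal E$ holds and that some $X\in\mathcal C$ has $\mathcal N(X)<\eta\|X\|_1$. We show that one of a family of unlikely events must then occur.

*Step 1: Normalization.* Write $X=YY^T-vv^T$ with $Y\in\mathbb R^{d\times d}$ and $Y^Tv=0$. Then $\|X\|_1=\|Y\|_F^2+\|v\|^2$, and

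$$\mathcal N(X)\ge\frac1N\operatorname{tr}GXG^T\ge\frac{\|Y\|_F^2}{16}-9\|v\|^2=\frac{\|X\|_1-145\|v\|^2}{16}.$$

Since $\eta\le1/32$, we get $\|X\|_1<290\|v\|^2$. After scaling, we may assume that

$$\|v\|=1,\qquad\|Y\|_F\le17,\qquad\mathcal N(X)<\delta^2 .$$

*Step 2: Taking square roots.* There are unit vectors $w_i\in\mathbb R^d$ with

$$\|G_iY-G_ivw_i^T\|_F^2\le\|G_iXG_i^T\|_1 . \tag{8}$$

This is a simple relative of the Powers–Størmer inequality [11]. To prove it, take an orthonormal basis $e,e'$ of $\mathbb R^2$ with $G_iv=re$ and $r\ge0$. Write $Y^TG_i^Te=\rho w_i$ with $\rho\ge0$ and $\|w_i\|=1$. The left-hand side of (8) equals

$$(\rho-r)^2+\|Y^TG_i^Te'\|^2\le|\rho^2-r^2|+\|Y^TG_i^Te'\|^2 .$$

The last expression is the sum of the absolute values of the diagonal entries of $G_iXG_i^T$ in this basis. It is therefore at most the trace norm.

*Step 3: A net for $v$.* Fix in advance a $\delta$-net $\mathcal V$ of the unit sphere, with at most $(3/\delta)^d$ points. Choose $u\in\mathcal V$ with $\|u-v\|\le\delta$, and put $Y'=(I-uu^T)Y$. Then $\|Y-Y'\|_F=\|Y^T(u-v)\|\le17\delta$. By (8), the event $\mathcal E$ and the triangle inequality,

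$$\Big(\sum_i\|G_iY'-G_iuw_i^T\|_F^2\Big)^{1/2}\le(1+51+3)\,\delta\sqrt N=55\,\delta\sqrt N . \tag{9}$$

For each fixed $u\in\mathcal V$, let $r_i=\|G_iu\|$ and $e_i=G_iu/r_i$. Let $e_i'$ be $e_i$ rotated through a right angle, and define

$$a_i=(I-uu^T)G_i^Te_i,\qquad b_i=(I-uu^T)G_i^Te_i' .$$

The matrix $G_i(I-uu^T)$ is independent of $G_iu$, and its law is invariant under rotations of $\mathbb R^2$. Hence all the $r_i$, $a_i$, $b_i$ are mutually independent. The vectors $a_i$ and $b_i$ are standard Gaussian in $u^\perp$, and $r_i$ has density $te^{-t^2/2}\le e^{-1/2}$ on $t>0$.

Let $\Gamma:u^\perp\to\mathbb R^N$ have rows $b_i^T$. Resolving (9) along $e_i'$ and $e_i$ gives

$$\|\Gamma Y'\|_F^2+\sum_i\big(\|Y'^Ta_i\|-r_i\big)^2\le(55\delta)^2N . \tag{10}$$

*Step 4: Confinement to a small subspace.* For fixed $u$, let $\mathcal F_u$ be the event that the $j$th smallest singular value of $\Gamma$ is less than $\tau\sqrt N$. Consider

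$$\Phi(\Gamma)=\min\{\|\Gamma V\|_F:\ V\text{ has }j\text{ orthonormal columns in }u^\perp\}.$$

This function is 1-Lipschitz for the Frobenius norm. By (F1),

$$\mathbb E\Phi\ge\sqrt j\,(\sqrt N-\sqrt d)\ge\sqrt{jN}\,\big(1-(1+\epsilon)^{-1/2}\big)\ge2\tau\sqrt{jN}.$$

On $\mathcal F_u$ we have $\Phi<\tau\sqrt{jN}$. So (F2) gives

$$\mathbb P(\mathcal F_u)\le e^{-j\tau^2N/2}. \tag{11}$$

Let $S\subset u^\perp$ be spanned by the right singular vectors of $\Gamma$ for its $j$ smallest singular values, and let $\Pi$ be the projector onto $S$. If $\mathcal F_u$ does not occur, then (10) implies

$$\|(I-\Pi)Y'\|_F\le55\,\delta/\tau . \tag{12}$$

The matrix $Z=(\Pi Y'Y'^T\Pi)^{1/2}$ is supported on $S$. It satisfies $\|Z\|_F\le17$ and $\|Za_i\|=\|Y'^T\Pi a_i\|$.

Take a $\delta$-net $\mathcal Z$ for the Frobenius ball of radius $17$ in the symmetric matrices supported on $S$. It can be chosen as a function of $\Gamma$ alone, with at most $(35/\delta)^{j^2}$ points. Pick $Z'\in\mathcal Z$ with $\|Z-Z'\|_F\le\delta$.

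On $\mathcal E$ we have $\sum_i(a_i^Tp)^2\le9N\|p\|^2$ for all $p\in u^\perp$. Together with (10) and (12), this yields

$$\Big(\sum_i\big(\|Z'a_i\|-r_i\big)^2\Big)^{1/2}\le\Big(55+\frac{165}{\tau}+3\Big)\delta\sqrt N\le\frac{1400\,\delta}{\epsilon}\sqrt N . \tag{13}$$

*Step 5: Probabilities.* For fixed $u$, let $\mathcal G_u$ be the event that (13) holds for some $Z'\in\mathcal Z$. Condition on all the $a_i$ and $b_i$. For each $Z'$, inequality (13) confines $(r_1,\dots,r_N)$ to a fixed ball. A ball of radius $\rho\sqrt N$ in $\mathbb R^N$ has volume at most $(\sqrt{2\pi e}\,\rho)^N$, and the joint density of the $r_i$ is at most $e^{-N/2}$. Therefore

$$\mathbb P(\mathcal G_u)\le(35/\delta)^{j^2}(\Theta\delta)^N . \tag{14}$$

We have shown that the conclusion of the lemma can fail only if $\mathcal E$ fails, or if $\mathcal F_u\cup\mathcal G_u$ occurs for some $u\in\mathcal V$. The latter has probability at most

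$$(3/\delta)^d\Big[e^{-j\tau^2N/2}+(35/\delta)^{j^2}(\Theta\delta)^N\Big]. \tag{15}$$

Since $\delta$ and $\tau$ are fixed and $j\to\infty$, the first term of (15) is at most $e^{-d}$ for large $d$. For the second term,

$$(3/\delta)^d(\Theta\delta)^N\le(3\Theta^2\delta^\epsilon)^d=(3/\Theta)^d\le e^{-2d},$$

while $(35/\delta)^{j^2}\le e^d$ for large $d$. The total probability of failure is at most $2e^{-N/100}+2e^{-d}\le4e^{-d/100}$. $\square$

The lemma uses all three entries of each block $G_iXG_i^T$. We now show that, on $\mathcal C$, the $N$ traces can be replaced by their sum. This reduces the count from $3N$ to $2N+1$.

**Theorem 5.2** *When the conclusion of Lemma 5.1 holds, $K(L_G)\le27\,\Theta^{7/\epsilon}$.*

**Proof.** Let $X\in\mathcal C$, and let $t_i^+\ge t_i^-$ be the eigenvalues of $E_i=G_iXG_i^T$. Since $X$ is positive semidefinite on a hyperplane, $t_i^+\ge0$. Let $T_i$ have eigenvalues $1$ and $-1$ on the corresponding eigenvectors. Then

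$$\langle I+2T_i,E_i\rangle=3t_i^+-t_i^-\ge t_i^++|t_i^-|=\|E_i\|_1 . \tag{16}$$

The matrix $D=N^{-1}\sum_iG_i^T(I+2T_i)G_i$ lies in $L_G$ and has $\|D\|\le27$. By (16) and Lemma 5.1,

$$\langle D,X\rangle\ge\mathcal N(X)\ge\Theta^{-7/\epsilon}\|X\|_1 .$$

Theorem 3.1 completes the proof. $\square$

## 6 The Choice of Multiplier and q-Quadratic Convergence

We now realize $L_G$ by constraints and allow infeasible iterates. Fix $0<\epsilon\le1$ and $R>0$. Let $d\ge3/\epsilon$ be large enough for Lemma 5.1 to give positive probability, and fix a $G$ satisfying its conclusion.

Let $m\ge(2+3\epsilon)d$, so that $m\ge2N+1$. Choose $Q_1,\dots,Q_m$ spanning $L_G$, scaled so that $\sum_l\|Q_l\|^2\le R^{-2}$. For $x=(\xi,\omega)\in\mathbb R^d\times\mathbb R^m$, define

$$h_l(x)=\tfrac12\,\xi^TQ_l\xi-\omega_l,\qquad l=1,\dots,m. \tag{17}$$

Every point is regular. The vector $\nu=(0,h(x))$ satisfies the linearized constraints, and $\nabla^2h_l\,\nu=0$ for all $l$. Hence, at any point, the SQP step is $\nu+Bs$, where

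$$H(\mu)s=-g,\qquad g=B^T\big(\nabla f(x)+\nabla^2f(x)\nu\big). \tag{18}$$

Here $g$ does not depend on the multiplier. It agrees with (3) at feasible points.

**Algorithm 6.1**

At the iterate $x_k$, form $A$ and $g$. Select a positive definite $M$, and set $s=-M^{-1}g$.

- If $M=A$, set $\mu=0$.
- Else let $\mu$ solve the semidefinite program
$$\text{minimize }\|H(\mu)-A\|\quad\text{subject to }H(\mu)\succeq M,\quad H(\mu)s=-g .$$

Take the full SQP-Newton step with the exact Hessian $\nabla_x^2\ell(x_k,U(x_k)+\mu)$.

**Theorem 6.2** *Consider the constraints (17) with any smooth objective, and put $K_\epsilon=(4000/\epsilon)^{8/\epsilon}$.*

- *(i) At every point with $\|\xi\|\le R$, we have $K(L(x))\le K_\epsilon$. At such a point Algorithm 6.1 is well defined for every $M$ and takes the step $\nu-BM^{-1}g$. Its reduced Hessian satisfies (5) and (6) with $K=K_\epsilon$.*
- *(ii) Let $x_*$ be a solution with multiplier $\lambda_*$ and $\|\xi_*\|<R$. Suppose that its reduced Hessian has least eigenvalue greater than $\sigma>0$, and that $\|U(x)-\lambda_*\|=O(\|x-x_*\|)$. If $M=A$ is selected whenever $A\succeq\sigma I$, then the iteration converges locally and q-quadratically to $x_*$.*

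**Proof.** Let $J$ have rows $\xi^TQ_l$, and put $W=(I+J^TJ)^{1/2}$. For $\|\xi\|\le R$ we have $\|J\|\le1$, so $I\preceq W\preceq\sqrt2\,I$. We may take

$$B=\begin{pmatrix}I\\ J\end{pmatrix}W^{-1},\qquad\text{so that}\qquad L(x)=W^{-1}L_GW^{-1}.$$

Given $F$ and $s$, apply (4) in $L_G$ to $WFW$ and $W^{-1}s$, obtaining $Q\in L_G$. Then $D=W^{-1}QW^{-1}$ satisfies

$$Ds=Fs,\qquad D\succeq F,\qquad\|D\|\le2K(L_G)\|F\|.$$

By Theorem 5.2, $2K(L_G)\le54\,\Theta^{7/\epsilon}\le K_\epsilon$. So the semidefinite program has a feasible point satisfying (5). Its minimum is attained because the feasible matrices $H(\mu)$ form a closed set. Together with (18), this proves (i).

Near $x_*$ we have $A\succeq\sigma I$, so $\mu=0$. The iteration is then the SQP-Newton method with multiplier $U(x)$. Theorem 7.1 of [4], with zero penalty vector, states that this method is locally and q-quadratically convergent under regularity, second-order sufficiency and the assumed bound on $U$. This proves (ii). $\square$

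Theorems 4.1 and 6.2 locate the threshold at two constraints per degree of freedom, that is, at $m/n=2/3$. Theorem 4.2 shows that Tarazaga's test cannot be used near this threshold. With $m=O(d)$, it can admit all directions at angle $\theta$ to steepest descent only if $\theta=O(d^{-1/2})$.

## 7 A Consequence for Phase Retrieval

In this section $X$ is real symmetric or complex Hermitian, and $E_i^\circ$ is the traceless part of $G_iXG_i^*$. Define the measurements and a norm on them by

$$\mathcal A(X)=(\operatorname{tr}GXG^*,E_1^\circ,\dots,E_N^\circ),\qquad |(t,T_1,\dots,T_N)|=\frac1N\Big(|t|+2\sum_i\|T_i\|_1\Big).$$

There are $2N+1$ real measurements in the real case and $3N+1$ in the complex case. Unlike those in [2] and [9], the measurement matrices do not have rank one.

**Theorem 7.1** *Let $0<\epsilon\le1/2$. In the real case take $N=\lceil(1+\epsilon)d\rceil$. In the complex case take $N=\lceil(4/3+\epsilon)d\rceil$, and give the entries of $G$ independent standard normal real and imaginary parts. With probability tending to one as $d\to\infty$, the following hold.*

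- *(i) $|\mathcal A(X)|\le C\|X\|_1$ for all $X$, where $C$ is an absolute constant.*
- *(ii) For every signal $v$ and every error $e$, each minimizer $\hat X$ of $|\mathcal A(X)-\mathcal A(vv^*)-e|$ over $X\succeq0$ satisfies*
$$\|\hat X-vv^*\|_1\le C_\epsilon|e|,$$
*where $C_\epsilon$ depends only on $\epsilon$.*

**Proof.** For all $X$ we have $|\mathcal A(X)|\le3\mathcal N(X)\le3N^{-1}\|G\|^2\|X\|_1$, which gives (i).

The matrix $X=\hat X-vv^*$ has at most one negative eigenvalue. Since $\|E_i^\circ\|_1=t_i^+-t_i^-$, inequality (16) gives $\mathcal N(X)\le|\mathcal A(X)|$. By minimality, $|\mathcal A(X)|\le2|e|$. So (ii) follows from Lemma 5.1 in the real case.

It remains to prove the complex analogue of that lemma. Below, $c$ and $C$ denote positive absolute constants.

Let $\Gamma$ be a complex Gaussian matrix with between $N$ and $2N$ rows and at most $d$ columns. Applying (F1) and (F2) to its real and imaginary parts gives $\|\Gamma\|\le6\sqrt N$, except with probability $2e^{-cN}$. For a fixed unit vector $p$, the volume bound in Step 5 gives $\mathbb P(\|\Gamma p\|\le7t\sqrt N)\le(Ct)^{2N}$. A $t$-net of the complex sphere then yields, for $0<t\le1$,

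$$\mathbb P\big(\|\Gamma\|\le6\sqrt N,\ \sigma_{\min}(\Gamma)\le t\sqrt N\big)\le C^Nt^{2(N-d)} . \tag{19}$$

Since $N-d\ge N/4$, taking $t$ to be a small absolute constant shows that $\sigma_{\min}(\Gamma)\ge c\sqrt N$ with probability $1-O(e^{-cN})$. This supplies the event $\mathcal E$ with different absolute constants. It also supplies the bound on $\mathbb E\Phi$, and hence (11), with $\tau$ an absolute constant.

Steps 1–5 now apply with conjugate transposes, with $\eta=c\delta^2$ for a small $\delta$ to be chosen, and with $e_i'$ a unit vector orthogonal to $e_i$ that depends only on $e_i$. The net $\mathcal V$ has at most $(3/\delta)^{2d}$ points. The Hermitian matrices on $S$ have real dimension $j^2$, and the $r_i$ still have bounded density. So the conditional probability of $\mathcal G_u$, given the $a_i$ and $b_i$, is at most $(C/\delta)^{j^2}(C\delta)^N$.

One further observation is needed. After the normalization in Step 1,

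$$\delta^2>\mathcal N(X)\ge N^{-1}\big(\|Gv\|^2-\|GY\|_F^2\big)\ge c-36\|Y\|_F^2 .$$

So for small $\delta$ we have $\|Y'\|_F\ge c$, and (10) forces $\sigma_{\min}(\Gamma)\le C\delta\sqrt N$. Also $\|\Gamma\|\le\|G\|\le6\sqrt N$ on $\mathcal E$. These two inequalities concern only the $b_i$. By (19), they hold together with probability at most $C^N\delta^{2(N-d)}$. Thus (15) is replaced by

$$(3/\delta)^{2d}\Big[e^{-j\tau^2N/2}+(C/\delta)^{j^2}C^N\delta^{3N-2d}\Big].$$

Since $3N-4d\ge3\epsilon d$, this tends to zero for $\delta=e^{-C'/\epsilon}$, where $C'$ is a sufficiently large absolute constant. $\square$

The leading coefficients $2$ and $4$ in the numbers of measurements cannot be lowered, even if only uniqueness is required [16, 7].

Our bound $K_\epsilon$ grows rapidly as $\epsilon\to0$. We do not know whether the matching constant can remain bounded when $m=2d+o(d)$.
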